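# Worst-Case Tracking over Causal Linear Models from Noisy Historical Data: A Convex Design with Tight Conservatism Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Turan, Guo and Ferrari-Trecate reduced finite-horizon worst-case tracking to a linear matrix inequality (LMI), assuming noiseless historical data. We drop this assumption. All inputs and outputs may be noisy, subject to one joint matrix bound. The worst case is taken over all causal linear models, not necessarily time-invariant, that explain the data and have an initial state of known dimension.

Under a signal-to-noise condition and a generic nondegeneracy condition, we describe the possible future outputs exactly. We then derive an LMI whose size is independent of the amount of historical data. For horizon $T$, its value is within a factor $O(\log T)$ of the min-max quadratic cost, and this order is attained. The factor is also at most $\frac{\pi}{2}\big(\frac{1+\kappa}{1-\kappa}\big)^2$, where $\kappa<1$ is computed from the data. For $\kappa=0$ and general quadratic weights, improving on $\pi/2$ is NP-hard. The LMI is exact whenever an explicit test is passed, and a variant for the peak error is exact without any test.

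The cost guarantees hold for time-invariant plants, but the approximation and exactness claims refer to the larger causal class.

## I. Introduction

Willems' Fundamental Lemma represents the trajectories of a linear time-invariant (LTI) system by the columns of a data matrix [2]. This allows prediction and control without an identified model [3], [4]. Such methods use *historical data*, recorded offline, to describe the dynamics, and *recent data* to fix the initial condition.

Xu et al. [1] studied worst-case quadratic tracking when the recent outputs contain ellipsoidal noise. Their main result [1, Thm. 9] is an exact LMI reformulation. It requires noiseless historical data, and they leave the noisy case open.

Several designs tolerate noisy historical data. Slack variables [5] and tubes [6] give closed-loop guarantees, and set-membership methods bound multi-step prediction errors [7]. Robust data-enabled predictive control [8] and data-driven min-max predictive control [9] provide upper bounds on the realized cost. The design in [10] is robust to a ball of subspaces. The work [11] bounds the loss relative to the true-model optimum when the model error is small. To our knowledge, none of these works bounds its guarantee in terms of the best worst-case cost that the data permit.

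Exact results are available for other questions. Matrix noise bounds yield necessary and sufficient conditions for quadratic stabilization [12], [13], and the set of possible next states is determined in [14].

Over several steps, causality becomes essential: a large input applied late cannot excite model errors early. Ignoring this can inflate the worst-case cost by an arbitrary factor (Section VI). We therefore take the worst case over causal linear models. Under the joint noise bound (2) and Assumption 5 below, we obtain the following results.

1. The feasible outputs are exactly the solutions of $T$ nested quadratic inequalities.
2. One LMI solves the tracking problem within a factor $\min\{\frac\pi2(\frac{1+\kappa}{1-\kappa})^2,\,O(\log T)\}$. It is exact when an explicit test is passed.
3. The logarithm cannot be removed for this LMI. For general quadratic weights, no polynomial-time method improves on $\pi/2$ unless P = NP, even if the models are required to be LTI. Thus the unconditional exactness of [1] cannot be retained by an efficient method.
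4. The worst-case values of linear functions of the output, and hence the peak error, have exact LMI descriptions.

Nested inequalities are familiar from time-varying model validation [15] and interpolation in nest algebras [16]. The constant $\pi/2$ comes from Nesterov's theorem [17]. Logarithmic bounds for *concentric* ellipsoids are due to Nemirovski, Roos and Terlaky [18]. Our ellipsoids are not concentric, and general bounds for that case depend on how deep a common interior point lies [19]. The main new step is to show that causality always supplies a suitable common center (Lemma 10).

Section II collects preliminaries, and Section III states the problem. Section IV contains the design and its analysis. Section V treats linear constraints and the peak error. Section VI gives an example, and Section VII concludes.

**Notation.** We write $|x|$ for the Euclidean norm, $|x|_Q^2=x^\top Qx$, and $\|A\|$ for the spectral norm. For a random vector, $\|\xi\|_2=(\mathbb E|\xi|^2)^{1/2}$. Inequalities between symmetric matrices are in the semidefinite order, and $n_+(A)$ is the number of positive eigenvalues of $A$. For $b=\mathrm{col}(b_1,\dots,b_T)$, the vector $b_{\le k}$ is obtained by setting $b_{k+1},\dots,b_T$ to zero.

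## II. Preliminaries

The plant has $m$ inputs and $p$ outputs. We consider a window of $T_{\rm ini}$ recent steps followed by future steps $1,\dots,T$, and order a trajectory as
$$v=\mathrm{col}(v_0,u_1,y_1,\dots,u_T,y_T),\qquad v_0=\mathrm{col}(u_{\rm ini},y_{\rm ini}).$$
The vectors $u$ and $y$ stack the future inputs and outputs. The columns of the historical data matrix $H$ are recorded trajectories ordered in the same way. For instance, $H$ may be a row-permuted Hankel matrix. For state dimension $n$, put
$$d_k=n+m(T_{\rm ini}+k).$$
Under the assumptions of [1], the columns of $H$ span the plant's trajectories, and the rows indexed by $(v_0,u)$ have rank $d_T$.

We use three facts about matrices.

**Lemma 1** ([13, Prop. 1]). *Let $\Theta\ge0$. Then $EE^\top\le F\Theta F^\top$ if and only if $E=FZ$ for some $Z$ with $ZZ^\top\le\Theta$.*

**Lemma 2** ([17]). *For $A\ge0$ and $X\ge0$, there is a vector $\xi$ with $\xi_i^2=X_{ii}$ for all $i$ and $\xi^\top A\xi\ge\frac2\pi\mathrm{tr}(AX)$.*

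**Lemma 3.** *If $X=\begin{bmatrix}A&C^\top\\C&D\end{bmatrix}$ is symmetric and $n_+(X)=n_+(A)$, then $C=PA$ for some $P$, and $D-PAP^\top\le0$.*

*Proof.* Let $A$ be positive definite on a subspace $\mathcal P$ of dimension $n_+(A)$. Suppose that $Ax=0$ and $Cx\ne0$. The form $X$ takes the value $2t|Cx|^2+O(t^2)$ at $\mathrm{col}(x,tCx)$, and its cross terms with $\mathcal P\times\{0\}$ are $O(t)$. For small $t>0$, it is therefore positive definite on a subspace of dimension $n_+(A)+1$, a contradiction. Hence $C=PA$ for some $P$. The matrix $X$ is then congruent to $\mathrm{diag}(A,D-PAP^\top)$, which gives the second claim. ∎

## III. Problem Formulation

Let $\mathcal M$ be the class of models
$$\mathrm{col}(y_{\rm ini},y)=Ox+\Gamma\,\mathrm{col}(u_{\rm ini},u),\qquad x\in\mathbb R^n,\tag{1}$$
where $O$ is arbitrary and $\Gamma$ is block lower triangular with $p\times m$ blocks. These are the causal linear systems with an $n$-dimensional initial state. They include all LTI and linear time-varying systems of order $n$.

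Let $W$ be the noise in $H$, and let $w$ be the noise in the current trajectory $v$. The vector $w$ covers actuator and output disturbances, both recent and future. Given $\Theta\ge0$ and a weight $\tau>0$, we assume
$$\tau^{-1}WW^\top+ww^\top\le\Theta.\tag{2}$$
This is the noise model of [12], [13], with the current trajectory as one more data column. As in [13], no shift structure is imposed on $W$.

**Definition 4.** An output $y$ is *feasible* for the input $u$ if there are a model in $\mathcal M$ and a pair $(W,w)$ satisfying (2) such that $v-w$ and all columns of $H-W$ are trajectories of that model.

The cost is evaluated on the commanded input and the disturbed output:
$$\mathrm{LQTE}(u,y)=|u-u^r|_{\bar R}^2+|y-r|_{\bar Q}^2 .$$
Throughout, $\bar R>0$, $\bar Q\ge0$, and the last $p\times p$ diagonal block of $\bar Q$ is nonzero. The cost in [1] has $u^r=0$, $\bar R=I\otimes R$ and $\bar Q=I\otimes Q$.

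**Problem P2.** Find an input attaining
$$\gamma^*=\min_uJ(u),\qquad J(u)=\sup\{\mathrm{LQTE}(u,y): y\text{ is feasible for }u\}.$$

The function $J$ is convex. Indeed, by causality, the admissible choices of model, initial state and noise do not depend on $u$. For each choice, $y$ is affine in $u$.

The historical data enter only through
$$N=\tau^{-1}HH^\top-\Theta.$$
Let $N_0$ be the leading principal block of $N$ indexed by $v_0$. Let $N_k^-$ and $N_k$ be the leading principal blocks ending with $u_k$ and $y_k$, respectively. We use the same convention for other matrices of this size.

**Assumption 5.**

- (a) Some pair $(u,y)$ is feasible.
- (b) The principal submatrix of $N$ indexed by $(v_0,u)$ has at least $d_T$ positive eigenvalues.
- (c) The matrices $N_0,\dots,N_T$ are nonsingular, and $\beta:=1+v_0^\top N_0^{-1}v_0\neq0$.

**Remark 6.** Part (a) holds if the plant belongs to $\mathcal M$ and the noise obeys (2). Part (b) says that the excitation dominates the noise bound. For the noiseless data of [1], it holds for all small $\tau$. Given (a) and (b), part (c) is enforced by replacing $\Theta$ with $\Theta+\eta I$ for any sufficiently small $\eta>0$.

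Separate bounds $WW^\top\le\Theta_h$ and $ww^\top\le\Theta_c$ imply (2) with $\Theta=\Theta_h/\tau+\Theta_c$. Our optimality statements refer to the joint bound.

## IV. Robust Controller Design

We parameterize the feasible outputs in Section IV-A and derive the LMI in Section IV-B. Section IV-C constructs a common center for the constraints. The main theorem is proved in Section IV-D, and its sharpness in Section IV-E. Assumption 5 is in force throughout.

### A. Feasible Output Parameterization

Let $v_{[k]}=\mathrm{col}(v_0,u_1,y_1,\dots,u_k,y_k)$.

**Lemma 7.** *We have $\beta>0$, $n_+(N_0)=d_0$, and $n_+(N_k^-)=n_+(N_k)=d_k$ for $k\geq1$. The output $y$ is feasible for $u$ if and only if*
$$1+v_{[k]}^\top N_k^{-1}v_{[k]}\ge0,\qquad k=1,\dots,T.\tag{3}$$

*Proof.* Put $X=N+vv^\top$. Let $\mathcal B$ be the trajectory space of a model, and let the rows of $F$ span $\mathcal B^\perp$. Apply Lemma 1 with $E=F[H/\sqrt\tau,\ v]$ and $Z=[W/\sqrt\tau,\ w]$. It shows that the model explains $H$ and $v$ if and only if
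$$X\text{ is negative semidefinite on }\mathcal B^\perp.\tag{4}$$

*Necessity.* By causality, the trajectories of the model truncated at step $k$ form a space of dimension at most $d_k$. Its orthogonal complement, padded with zeros, lies in $\mathcal B^\perp$. Thus (4) gives $n_+(X_k)\le d_k$ for $k=0,\dots,T$.

Since $N\le X$, Assumption 5(a) now gives $n_+(N_k)\le d_k$. By 5(b) and eigenvalue interlacing, the submatrix of $N$ indexed by $(v_0,u_1,\dots,u_k)$ has at least $d_k$ positive eigenvalues. This proves the inertia claims.

Taking both Schur complements in $\begin{bmatrix}N_k&v_{[k]}\\v_{[k]}^\top&-1\end{bmatrix}$ gives
$$n_+(X_k)=d_k+n_+\big(-1-v_{[k]}^\top N_k^{-1}v_{[k]}\big).$$
Hence the $k$th inequality in (3) is equivalent to $n_+(X_k)=d_k$, and necessity follows. The case $k=0$ gives $\beta\ge0$, so $\beta>0$ by 5(c).

*Sufficiency.* If (3) holds, then $d_k=n_+(N_k^-)\le n_+(X_k^-)\le n_+(X_k)=d_k$. Apply Lemma 3 to $X_k$ and its block $X_k^-$, and call the resulting matrix $P_k$. The row space of $[-P_k,\ I,\ 0]$ is $X$-orthogonal to every vector supported before $y_k$, and $X$ is negative semidefinite on it.

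Take the model from 5(a) on the recent window, with trajectory space $\mathcal B_0$. Continue it by $y_k=P_k\,\mathrm{col}(v_{[k-1]},u_k)$. The resulting model belongs to $\mathcal M$. Its space $\mathcal B^\perp$ is the $X$-orthogonal sum of $\mathcal B_0^\perp$ and the row spaces above. The matrix $X_0$ does not depend on $(u,y)$, so it is negative semidefinite on $\mathcal B_0^\perp$ by 5(a). Hence (4) holds. ∎

The inertia of the leading blocks gives a block factorization
$$N=L\,\mathrm{diag}(N_0,I_m,-I_p,\dots,I_m,-I_p)\,L^\top,$$
where $L$ is invertible and block lower triangular, with first diagonal block $I$. Write
$$L^{-1}v=\mathrm{col}(v_0,a_1,b_1,\dots,a_T,b_T).$$
For fixed $v_0$ and $u$, the map $y\mapsto b$ is affine and block triangular, with invertible diagonal blocks. Solving for $y$ and substituting into $a$ gives
$$y=\hat y(u)+Gb,\qquad a=\hat a(u)+Kb.\tag{5}$$
Here $\hat y$ and $\hat a$ are affine, $G$ is invertible and block lower triangular, and $K$ is strictly block lower triangular. The matrices $G$ and $K$ depend only on $N$. We set $\kappa=\|K\|$.

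**Lemma 8.** *We have $\kappa<1$. The output $\hat y(u)+Gb$ is feasible if and only if*
$$\beta_k(b):=\beta+|(\hat a(u)+Kb)_{\le k}|^2-|b_{\le k}|^2\ge0,\qquad k=1,\dots,T.\tag{6}$$

*Proof.* The factorization turns (3) into (6).

By 5(b), $N$ is positive definite on a $d_T$-dimensional subspace $\mathcal P$ supported on the coordinates $(v_0,u)$. Since $N$ is nonsingular and $n_+(N)=d_T$, it is negative definite on the $N$-orthogonal complement of $\mathcal P$. If $v\ne0$ has $v_0=0$ and $u=0$, then $N^{-1}v$ lies in that complement. Therefore $|Kb|^2-|b|^2=v^\top N^{-1}v<0$. Every $b\neq0$ arises in this way, so $\kappa<1$. ∎

We also call $b$ feasible when (6) holds. Expand $\beta_k(b)=\rho_k^2+2\ell_k(b)-q_k(b)^2$, where
$$\rho_k^2=\beta+|\hat a_{\le k}|^2,\qquad \ell_k(b)=\hat a_{\le k}^\top Kb,\qquad q_k(b)^2=|b_{\le k}|^2-|(Kb)_{\le k}|^2.$$
In particular, $\rho_0^2=\beta$ and $\ell_0=q_0=0$. Triangularity gives $|(Kb)_{\le k}|\le\kappa|b_{\le k}|$. Thus $q_k$ is a seminorm and
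$$q_k(b)^2\ge(1-\kappa^2)|b_{\le k}|^2.\tag{7}$$

### B. Reformulation of the Tracking Error Constraint

By (5), $\mathrm{LQTE}=|c(u)+Bb|^2$, with
$$c(u)=\mathrm{col}\big(\bar R^{1/2}(u-u^r),\ \bar Q^{1/2}(\hat y(u)-r)\big),\qquad B=\mathrm{col}(0,\bar Q^{1/2}G).$$
The last block column $B_T$ of $B$ is nonzero, by the assumption on $\bar Q$. For $\lambda\in\mathbb R^T$, put $\Lambda_s=\mathrm{diag}(\lambda)\otimes I_s$ and
$$g(u)=\mathrm{col}(\sqrt\beta,\hat a(u),c(u)),\quad M=\mathrm{col}(0,K,B),\quad D=\mathrm{diag}(\lambda_1,\Lambda_m,I).$$
The following constraint is an LMI in $(u,\gamma,\lambda)$:
$$\begin{bmatrix}\gamma&g(u)^\top\\g(u)&D-M\Lambda_pM^\top\end{bmatrix}\ge0,\qquad0\le\lambda_1\le\dots\le\lambda_T.\tag{8}$$
The matrix has order $2+(2m+p)T$, whatever the number of columns of $H$. Let $\hat J(u)$ be the least $\gamma$ for which (8) is solvable at a given $u$.

**Lemma 9.** *For every $u$,*
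$$\hat J(u)=\max\{\mathbb E|c+Bb|^2:\ \mathbb E\beta_k(b)\ge0,\ k=1,\dots,T\},\tag{9}$$
*where $b$ ranges over square-integrable random vectors. Moreover, there are $\mu_k\ge0$ such that*
$$\mathcal L(b):=|c+Bb|^2+\sum_k\mu_k\beta_k(b)\le\hat J(u)\quad\text{for all }b.\tag{10}$$

*Proof.* The maximization in (9) is a semidefinite program in the second-moment matrix of $\mathrm{col}(1,b)$. It is strictly feasible because $\beta_k(0)\ge\beta>0$, and its feasible set is compact by (7). By strong duality, its value is the least $\gamma$ such that $\mathcal L\le\gamma$ everywhere for some $\mu\ge0$. It remains to identify this condition with (8).

Put $\alpha_k=\sum_{j\ge k}\mu_j$. Then
$$\mathcal L(b)=|c+Bb|^2+\alpha_1\beta+\sum_k\alpha_k(|a_k|^2-|b_k|^2).$$
Since $a$ does not depend on $b_T$, boundedness of $\mathcal L$ from above forces $\alpha_T\ge\|B_T\|^2>0$. With $\lambda_k=1/\alpha_k$, the condition reads
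$$|D^{-1/2}(g+Mb)|^2\le\gamma+|\Lambda_p^{-1/2}b|^2\quad\text{for all }b.$$
Here $\gamma>0$. After homogenization, the condition says that $D^{-1/2}[g/\sqrt\gamma,\ M\Lambda_p^{1/2}]$ is a contraction. Transposing gives $gg^\top/\gamma+M\Lambda_pM^\top\le D$, which is (8) by a Schur complement.

Conversely, (8) implies $\gamma\lambda_1\ge\beta>0$, so all these steps can be reversed. ∎

### C. A Common Center for the Constraints

For general ellipsoids, the error of a relaxation such as (9) is not bounded in terms of their number. On $[-1,\epsilon]\cap[-\epsilon,1]$, for example, the maximum of $x^2$ is $\epsilon^2$, whereas the relaxation gives $\epsilon$. The next lemma excludes this behavior for (6). Its proof joins pieces of a random solution into one deterministic vector that has enough slack at every step.

**Lemma 10.** *Let $b$ be admissible in (9), and let $\delta=10^{-4}$. There are numbers $s_k>0$ and a deterministic vector $b^c$ such that:*

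1. *$\mathbb E\,q_k(b)^2\le3s_k$ and $\|\ell_k(b)\|_2\le\frac32s_k$ for all $k$;*
2. *$b^c+x$ is feasible whenever $q_k(x)\le\delta\sqrt{s_k}$ and $|\ell_k(x)|\le\delta s_k$ for all $k$.*

*Proof.* *Truncation.* For $i\le k$ and any vector $x$, let $h$ consist of blocks $i+1,\dots,k$ of $Kx_{\le i}$. Triangularity gives
$$q_k(x_{\le i})^2=q_i(x)^2-|h|^2,\qquad|\ell_k(x_{\le i})-\ell_i(x)|\le\rho_k|h|.$$
In particular, $|h|\le q_i(x)$. For $i\ge k$, truncation at $i$ changes neither $q_k$ nor $\ell_k$. With $j=\min(i,k)$, we therefore always have
$$q_k(x_{\le i})\le q_j(x),\qquad|\ell_k(x_{\le i})-\ell_j(x)|\le\rho_kq_j(x).\tag{11}$$

*Scales.* Set $k_0=0$ and $S_0=\beta$. Given $k_l$ and $S_l$, define for $k\ge k_l$
$$\Delta_l(k)=\rho_k^2-\rho_{k_l}^2+\|\ell_k(b)-\ell_{k_l}(b)\|_2 .$$
Let $k_{l+1}$ be the first $k\le T$ with $\Delta_l(k)\ge S_l/2$, and put $S_{l+1}=S_l+\Delta_l(k_{l+1})$. Stop if there is no such $k$. Writing $\phi_i=\ell_{k_i}(b)-\ell_{k_{i-1}}(b)$, we have
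$$S_{l+1}\ge\tfrac32S_l,\qquad S_l=\rho_{k_l}^2+\sum_{i=1}^l\|\phi_i\|_2.\tag{12}$$

For each $k$, take the largest $l$ with $k_l\le k$, and set $s_k=S_l$. Then $\Delta_l(k)<s_k/2$, so $\rho_k^2+\|\ell_k(b)\|_2\le\frac32s_k$. Since $\mathbb E\,q_k(b)^2\le\rho_k^2+2\|\ell_k(b)\|_2$, claim 1 follows.

*Construction.* Put $z_i=\mathbb E[\phi_ib]/\|\phi_i\|_2$, or $z_i=0$ if $\|\phi_i\|_2=0$. By linearity, $\ell_{k_i}(z_i)-\ell_{k_{i-1}}(z_i)=\|\phi_i\|_2$. The Cauchy–Schwarz inequality gives
$$q_k(z_i)\le\sqrt{3s_k},\qquad|\ell_k(z_i)-\ell_j(z_i)|\le\|\ell_k(b)-\ell_j(b)\|_2.$$
Define
$$e=\sum_i\big((z_i)_{\le k_i}-(z_i)_{\le k_{i-1}}\big).$$

Fix $k$ and its index $l$. Terms with $i>l+1$ are supported after step $k$, so they affect neither $q_k$ nor $\ell_k$. By (11) and (12),
$$q_k(e)\le\sum_{i=1}^l\big(\sqrt{3S_i}+\sqrt{3S_{i-1}}\big)+2\sqrt{3S_l}\le\sqrt{3S_l}\Big(\frac{2}{1-\sqrt{2/3}}+1\Big)\le21\sqrt{s_k}.$$

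Now apply the second inequality in (11). Up to a total error of $21\rho_k\sqrt{s_k}$, each term $i\le l$ contributes $\|\phi_i\|_2$ to $\ell_k(e)$. The term $l+1$, if present, contributes at least $-\Delta_l(k)\ge-s_k/2$. With (12), this gives
$$\ell_k(e)\ge s_k/2-\rho_k^2-21\rho_k\sqrt{s_k}.$$

Set $b^c=\epsilon e$ with $\epsilon=5\delta$. For $x$ as in claim 2,
$$\begin{aligned}\beta_k(b^c+x)&\ge(1-2\epsilon)\rho_k^2-42\epsilon\rho_k\sqrt{s_k}+\big(\epsilon-2\delta-(21\epsilon+\delta)^2\big)s_k\\&\ge\Big(\epsilon-2\delta-(21\epsilon+\delta)^2-\frac{441\epsilon^2}{1-2\epsilon}\Big)s_k\\&\ge(3-1.13-1.11)\,10^{-4}s_k>0.\end{aligned}$$
This proves claim 2. ∎

### D. Main Result

**Theorem 11.** *Under Assumption 5, the semidefinite program*
$$\min_{u,\gamma,\lambda}\ \gamma\quad\text{subject to (8)}\tag{13}$$
*has a solution $(u^\circ,\gamma^\circ,\lambda^\circ)$, and the following statements hold.*

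*(i) The input $u^\circ$ guarantees the cost $\gamma^\circ$, that is, $\gamma^*\le J(u^\circ)\le\gamma^\circ$.*

*(ii) For an absolute constant $C$,*
$$\gamma^\circ\le\min\Big\{\frac\pi2\Big(\frac{1+\kappa}{1-\kappa}\Big)^2,\ C\ln(2T)\Big\}\,\gamma^*.$$

*(iii) If*
$$|B_T^\top c(u^\circ)|>\frac{2\|B\|^2\rho_T(u^\circ)}{(1-\kappa)(1-\kappa^2)},\tag{14}$$
*then $\gamma^\circ=\gamma^*$ and $u^\circ$ solves P2 exactly.*

*Proof.* The program is feasible by Lemma 9. Constraint (8) implies $\gamma\ge|c(u)|^2$ and $\lambda_T\|B_T\|^2\le1$. Its sublevel sets are therefore compact, and a solution exists.

*(i)* Deterministic feasible vectors are admissible in (9), so $J\le\hat J$.

*(ii)* It suffices to bound $\hat J(u)$ by the stated multiple of $J(u)$ for each $u$. Let $b$ attain the maximum in (9).

For the first factor, $\mathbb E\beta_k(b)\ge0$ gives $\|b_{\le k}\|_2\le\rho_k+\kappa\|b_{\le k}\|_2$. Hence
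$$\|b_{\le k}\|_2\le\rho_k/(1-\kappa).\tag{15}$$
Apply Lemma 2 to $[c,\ B]^\top[c,\ B]$ and the second-moment matrix of $\mathrm{col}(1,b)$. After a global sign change, we obtain a vector $\mathrm{col}(1,\xi)$ with
$$|\xi_{\le k}|\le\rho_k/(1-\kappa),\qquad|c+B\xi|^2\ge\tfrac2\pi\hat J(u).$$

Put $\theta=(1-\kappa)/(1+\kappa)$. The vectors $x=\pm\theta\xi$ are feasible, because
$$\big(\beta+|(\hat a+Kx)_{\le k}|^2\big)^{1/2}\ge\rho_k-\kappa|x_{\le k}|\ge|x_{\le k}|.$$
The identity
$$\theta(c+B\xi)=\tfrac{1+\theta}2(c+\theta B\xi)-\tfrac{1-\theta}2(c-\theta B\xi)$$
gives $\theta|c+B\xi|\le\sqrt{J(u)}$. Thus $\hat J(u)\le\frac\pi2\theta^{-2}J(u)$.

For the second factor, apply Lemma 10 and define the positive semidefinite quadratic forms
$$\psi_k(x)=q_k(x)^2/s_k+\ell_k(x)^2/s_k^2.$$
They satisfy $\mathbb E\psi_k(b)\le6$. If $\max_k\psi_k(x)\le\delta^2$, both vectors $b^c\pm x$ are feasible, so $|Bx|\le\sqrt{J(u)}$. By homogeneity,
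$$|Bx|^2\le\delta^{-2}J(u)\max_k\psi_k(x)\quad\text{for all }x.$$

Let $\zeta$ be a centered Gaussian vector with covariance $\mathbb E\,bb^\top$. Each $\psi_k(\zeta)$ is a nonnegative combination of squared standard normal variables, with weights summing to at most $6$. Convexity of the exponential gives $\mathbb E\exp(\psi_k(\zeta)/24)\le\sqrt2$. Jensen's inequality then gives $\mathbb E\max_k\psi_k(\zeta)\le24\ln(\sqrt2\,T)$.

The zero vector is feasible, so $|c|^2\le J(u)$. Consequently,
$$\hat J(u)\le2|c|^2+2\,\mathbb E|B\zeta|^2\le\big(2+48\,\delta^{-2}\ln(\sqrt2\,T)\big)J(u).$$
Thus $C=10^{10}$ suffices. We have not optimized this constant.

*(iii)* Let $u$ be any input satisfying the inequality in (14). Let $b$ attain (9), and let $\mu$ be as in (10). Since $\mathbb E\mathcal L(b)\ge\hat J(u)$, the vector $b$ maximizes $\mathcal L$ almost surely.

Set $\bar b=\mathbb Eb$. Averaging the stationarity condition in $b_T$ gives $B_T^\top(c+B\bar b)=\mu_T\bar b_T$. By (15),
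$$|B_T^\top c|\le(\mu_T+\|B\|^2)\,\rho_T/(1-\kappa).$$
Together with (14), this yields $\mu_T(1-\kappa^2)>\|B\|^2$. By (7), $\mathcal L$ is strictly concave. Hence $b$ is deterministic, and $J(u)=\hat J(u)$.

Condition (14) is open in $u$, so $J=\hat J$ near $u^\circ$. Therefore $u^\circ$ is a local minimizer of the convex function $J$, and hence a global one. ∎

The test (14) is passed when the noise is small relative to the nominal error at the last step.

**Corollary 12.** *Let $\check H$ and $\check v_0$ be noiseless data of an LTI plant of order $n$, and suppose that the rows of $\check H$ indexed by $(v_0,u)$ have rank $d_T$. Fix $\tau$, $\bar W$, $\bar w$ and $\bar\Theta$ with $\tau^{-1}\bar W\bar W^\top+\bar w\bar w^\top<\bar\Theta$. With $\bar w_0$ the recent part of $\bar w$, put*
$$H=\check H+\epsilon\bar W,\qquad v_0=\check v_0+\epsilon\bar w_0,\qquad\Theta=\epsilon^2\bar\Theta.$$
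*Let $(u^{\rm nom},y^{\rm nom})$ solve the noiseless tracking problem. If the last block of $\bar Q(y^{\rm nom}-r)$ is nonzero, then for all sufficiently small $\epsilon>0$, Assumption 5 holds and (13) solves P2 exactly.*

*Proof.* Assumption 5(a) holds by construction. Choose coordinates $(f,e_0)$ for $v_0$, with $f\in\mathbb R^{d_0}$, in which the plant's recent trajectories are given by $e_0=0$. Let $e_k$ be $y_k$ minus the plant's response to $(f,u)$. Replace $v$ by the coordinates $(f,u,e/\epsilon)$, ordered chronologically. This change is block lower triangular. It alters each $a_k$ and $b_k$ only by an orthogonal transformation, which does not affect (14).

In these coordinates, $N$ and $v_0$ converge as $\epsilon\to0$. By the rank assumption and the strict noise bound, the limits of $N$ and of $N_0+v_0v_0^\top$ are positive definite on their $f$ and $u$ coordinates and negative definite on their $e$ coordinates. Hence 5(b) and 5(c) hold in the limit and for small $\epsilon$.

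The factorization can be chosen continuously. Therefore $\beta$, $\hat a$, $K$ and $G/\epsilon$ converge, and $\hat y$ tends to the plant's response. The limit of $G/\epsilon$ is invertible and block lower triangular. The limit of $\kappa$ is below $1$, by the proof of Lemma 8.

By (9) and (15),
$$|c(u)|^2\le\hat J(u)\le\big(|c(u)|+\|B\|\rho_T(u)/(1-\kappa)\big)^2.$$
Since $\|B\|=O(\epsilon)$ and the nominal cost is strictly convex, $u^\circ\to u^{\rm nom}$. The left side of (14), divided by $\epsilon$, thus has a positive limit. The right side is $O(\epsilon^2)$. ∎

**Remark 13.** Problem P1 of [1] is the boundary case $\tau=0$, read as $W=0$, with $\Theta$ supported on $y_{\rm ini}$ after centering the noise ellipsoid. The feasible outputs then form one ellipsoid whose size does not depend on $u$ [1, Lemmas 5 and 8]. In our notation, this corresponds to $\hat a=0$ and $K=0$. Only the last inequality in (6) matters, so the S-lemma is lossless. Historical noise makes the uncertainty grow with the inputs already applied, and the other inequalities become relevant.

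### E. Sharpness of the Bounds

We use the following result [20, Thm. 1.3]: for a positive semidefinite $A$, it is NP-hard to approximate $\max_{s\in\{\pm1\}^\nu}s^\top As$ within any constant factor below $\pi/2$.

**Theorem 14.**

*(i) For arbitrarily large $T$, there are instances satisfying Assumption 5, with a cost of the form used in [1], for which $\gamma^\circ\ge10^{-3}\ln(T)\,\gamma^*>0$.*

*(ii) For general $\bar Q$ and $u^r$, it is NP-hard to approximate $\gamma^*$ within any constant factor below $\pi/2$, even under Assumption 5 with $\kappa=0$. The same holds if $\mathcal M$ is replaced by the LTI systems of order $n$.*

*Proof.* Take $n=T_{\rm ini}=0$ and $\tau=1$. Given a strictly block lower triangular $K$ with $\|K\|<1$, order the rows as $(u,y)$ and set
$$H=\begin{bmatrix}I\\0\end{bmatrix},\qquad\Theta=\begin{bmatrix}-K\\I\end{bmatrix}\begin{bmatrix}-K\\I\end{bmatrix}^\top.\tag{16}$$
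The zero plant explains these data, and the input block of $N$ is $I-KK^\top>0$. The factorization of $N$ is given by $u=a-Kb$ and $y=b$. Hence Assumption 5 holds, with $\beta=1$ and $a=u+Kb$.

*(i)* Fix $\nu\ge1$. Let $\sigma_1,\dots,\sigma_P$ be a $\frac12$-net of the unit sphere in $\mathbb R^\nu$, scaled by $\sqrt\nu$, with $P\le5^\nu$. Then $\max_i|\sigma_i^\top x|\ge\sqrt\nu\,|x|/2$ for every $x$. Extend the sequence periodically, and take $T=\nu P^2+1$ and $m=p=\nu+1$.

Write $b_k=(x_k,\xi_k)\in\mathbb R^\nu\times\mathbb R$. Let $\tilde b_k=(\tilde x_k,\tilde\xi_k)$ be its orthogonal projection onto $\{\xi=\sigma_k^\top x\}$, and put $\tilde x_0=0$. Define
$$(Kb)_1=0,\qquad(Kb)_{k+1}=\big(\tfrac12(\tilde x_k+\tilde x_{k-1}),\ \tilde\xi_k\big).$$
Expanding the squares gives
$$q_k(b)^2=|b_k|^2+\tfrac12|\tilde x_{k-1}|^2+\sum_{i<k}\Big(|b_i-\tilde b_i|^2+\tfrac14|\tilde x_i-\tilde x_{i-1}|^2\Big).\tag{17}$$
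The form $q_T^2$ is positive definite, so $\|K\|<1$. Use the cost $\sum_k(|u_k|^2+|x_k|^2)$. The function $\hat J$ is convex and even, so $\gamma^\circ=\hat J(0)$. At $u=0$, the constraints are $q_k(b)\le1$.

Let $x$ be a centered Gaussian vector with covariance $I/(3\nu)$, and put $b_k=(x,\sigma_k^\top x)$. By (17), $\mathbb E\,q_k(b)^2\le11/12$. Hence $\gamma^\circ\ge T/3$.

Now let $b$ be deterministic and feasible. By (17),
$$|\sigma_k^\top\tilde x_k|\le|b_k|\le1,\qquad\sum_{k<T}|x_k-\tilde x_k|^2\le1,\qquad\sum_{k<T}|\tilde x_k-\tilde x_{k-1}|^2\le4.$$
Split $1,\dots,T-1$ into periods of length $P$. Let $\omega_j$ be the diameter of the set of $\tilde x_k$ in period $j$. The Cauchy–Schwarz inequality gives $\sum_j\omega_j^2\le4P$.

For $k$ in period $j$, the net property gives $\sqrt\nu\,|\tilde x_k|/2\le1+\sqrt\nu\,\omega_j$, and so $|\tilde x_k|^2\le8/\nu+8\omega_j^2$. Summing yields $\sum_{k<T}|\tilde x_k|^2\le40P^2$. Therefore
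$$\gamma^*\le J(0)\le80P^2+3\le83P^2.$$
The ratio $\gamma^\circ/\gamma^*$ is at least $\nu/249$, while $\ln T\le4\nu$. This proves (i).

*(ii)* Let $A\ge0$ be a rational $\nu\times\nu$ matrix. We may assume that its diagonal is positive and that $\mathrm{tr}A=1$. Then $\chi:=\max_{s\in\{\pm1\}^\nu}s^\top As\le\nu$. By convexity, $\chi$ is also the maximum over $[-1,1]^\nu$.

Use (16) with $K=0$ and $m=p=T=\nu$. For an integer $t\ge2$, let $u_k^r$ be $t^k$ times the $k$th unit vector. Put $\sigma_k(y)=t^{-k}(y_k)_k$, and take
$$\mathrm{LQTE}=\nu|u-u^r|^2+\sigma(y)^\top A\,\sigma(y).$$
At $u=u^r$, inequality (6) gives $\sigma_k(y)^2\le t^2/(t^2-1)$. Hence $\gamma^*\le\chi t^2/(t^2-1)$.

For the lower bound, consider the static LTI models $y_k=\mathrm{diag}(s)u_k$ with $s\in[-1,1]^\nu$. Each explains the data with $w=0$. If $|u-u^r|\le1$, these models realize every $\sigma\in(1-1/t)[-1,1]^\nu$. If $|u-u^r|>1$, the input cost alone exceeds $\chi$. Thus
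$$(1-1/t)^2\chi\le\gamma^*\le\frac{t^2}{t^2-1}\,\chi,$$
both for $\mathcal M$ and for the LTI class. For fixed $t$, the instance has polynomial size. Choosing $t$ large and applying [20] proves (ii). ∎

## V. Generalizations

The loss in Theorem 11 comes from maximizing a convex quadratic function. Linear functions of the output incur no loss. Put
$$g_0(u)=\mathrm{col}(\sqrt\beta,\hat a(u)),\qquad M_0=\mathrm{col}(0,K),\qquad D_0=\mathrm{diag}(\lambda_1,\Lambda_m).$$

**Theorem 15.** *Under Assumption 5, for every $u$ and $h$, the maximum of $h^\top y$ over feasible outputs equals the infimum of $\eta$ subject to $0\le\lambda_1\le\dots\le\lambda_T$ and*
$$\begin{bmatrix}\eta-h^\top\hat y(u)&-\frac12h^\top G\Lambda_p&g_0(u)^\top\\-\frac12\Lambda_pG^\top h&\Lambda_p&\Lambda_pM_0^\top\\g_0(u)&M_0\Lambda_p&D_0\end{bmatrix}\ge0.\tag{18}$$

*Proof.* Since $\beta>0$, constraint (18) forces $\lambda_1>0$. Take the Schur complement of $D_0$ and evaluate the resulting form at $\mathrm{col}(1,\Lambda_p^{-1}b)$. This shows that (18) is equivalent to
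$$h^\top(\hat y+Gb)+\sum_k\mu_k\beta_k(b)\le\eta\quad\text{for all }b,$$
where $1/\lambda_k=\sum_{j\ge k}\mu_j$, with $\mu\ge0$ and $\mu_T>0$. Such an $\eta$ bounds $h^\top y$ on the feasible set.

Conversely, each $\beta_k$ is concave and positive at $b=0$. Convex duality supplies $\mu\ge0$ for which the last inequality holds with $\eta$ equal to the maximum. By (7), $\beta_T$ is bounded above. We can therefore make $\mu_T$ positive at an arbitrarily small increase in $\eta$. ∎

Constraint (18) is an LMI in $(u,\eta,\lambda)$. Strict polyhedral output constraints can thus be enforced without conservatism, using one copy of (18) per inequality. Likewise, the min-max peak error $\inf_u\max_y\|y-r\|_\infty$ is exactly the value of a semidefinite program with $2pT$ copies, each with its own multipliers.

## VI. An Example

We illustrate the effect of causality on an instance that can be solved by hand. Take (16) with $K=0$, $m=p=1$ and $T=2$. The feasible outputs are those satisfying
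$$y_1^2\le1+u_1^2,\qquad y_1^2+y_2^2\le1+u_1^2+u_2^2.$$
For $t\ge1$, choose $u^r=\mathrm{col}(0,t)$, $r=0$, $\bar R=I$ and $\bar Q=\mathrm{diag}(1,t^{-2})$. Maximizing over $y$ gives
$$J(u)=|u-u^r|^2+1+u_1^2+u_2^2/t^2.$$
With $\lambda=(1,t^2)$, constraint (8) reduces to $\gamma\ge J(u)$. The design is therefore exact, and
$$\gamma^\circ=\gamma^*=1+\frac{t^2}{1+t^2}<2.$$

Suppose instead that the first inequality, which expresses causality, is discarded. The worst-case cost becomes $|u-u^r|^2+1+|u|^2$, with minimum $1+t^2/2$. The ratio of the two guarantees is unbounded in $t$.

## VII. Conclusions

We extended the worst-case tracking design of [1] to noisy historical data, under a joint matrix noise bound and Assumption 5. For causal linear models, nested quadratic inequalities describe the feasible outputs exactly. One LMI then gives a guaranteed cost whose worst-case conservatism is of order $\log T$. The conservatism is at most $\pi/2$ when $\kappa=0$, and it vanishes when (14) holds. For general quadratic weights, an efficient exact design is impossible unless P = NP.

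The design does not exploit time invariance or Hankel structure in the noise. Its cost guarantee remains valid when they are present, but we have not bounded its conservatism relative to that smaller uncertainty set. Finding the best efficient approximation for that set remains open.

## References

[1] L. Xu, M. S. Turan, B. Guo, and G. Ferrari-Trecate, "A data-driven convex programming approach to worst-case robust tracking controller design," arXiv:2102.11918, 2021.

[2] J. C. Willems, P. Rapisarda, I. Markovsky, and B. De Moor, "A note on persistency of excitation," *Systems & Control Letters*, vol. 54, 2005.

[3] I. Markovsky and P. Rapisarda, "Data-driven simulation and control," *International Journal of Control*, vol. 81, 2008.

[4] J. Coulson, J. Lygeros, and F. Dörfler, "Data-enabled predictive control: In the shallows of the DeePC," *European Control Conference*, 2019.

[5] J. Berberich, J. Köhler, M. A. Müller, and F. Allgöwer, "Data-driven model predictive control with stability and robustness guarantees," *IEEE Transactions on Automatic Control*, vol. 66, 2021.

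[6] C. Wang and D. Angeli, "Tube-based robust data-driven predictive control for linear time-invariant systems," arXiv:2604.15252, 2026.

[7] E. Terzi, L. Fagiano, M. Farina, and R. Scattolini, "On multi-step prediction models for receding horizon control," arXiv:1802.09767, 2018.

[8] L. Huang, J. Zhen, J. Lygeros, and F. Dörfler, "Robust data-enabled predictive control: Tractable formulations and performance guarantees," arXiv:2105.07199, 2021.

[9] Y. Xie, J. Berberich, and F. Allgöwer, "Data-driven min-max MPC for linear systems: Robustness and adaptation," arXiv:2404.19096, 2024.

[10] S. Bharadwaj, B. Mishra, C. Mostajeran, A. Padoan, J. Coulson, and R. N. Banavar, "Robust least-squares optimization for data-driven predictive control: A geometric approach," arXiv:2511.09242, 2025.

[11] L. Furieri, B. Guo, A. Martin, and G. Ferrari-Trecate, "Near-optimal design of safe output feedback controllers from noisy data," arXiv:2105.10280, 2021.

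[12] H. J. van Waarde, M. K. Camlibel, and M. Mesbahi, "From noisy data to feedback controllers: Non-conservative design via a matrix S-lemma," arXiv:2006.00870, 2020.

[13] A. Bisoffi, L. Li, C. De Persis, and N. Monshizadeh, "Controller synthesis for input-state data with measurement errors," arXiv:2402.04157, 2024.

[14] M. Vanelli, N. Monshizadeh, and J. M. Hendrickx, "Interpolation conditions for data consistency and prediction in noisy linear systems," arXiv:2504.08484, 2025.

[15] K. Poolla, P. Khargonekar, A. Tikku, J. Krause, and K. Nagpal, "A time-domain approach to model validation," *IEEE Transactions on Automatic Control*, vol. 39, 1994.

[16] W. Arveson, "Interpolation problems in nest algebras," *Journal of Functional Analysis*, vol. 20, 1975.

[17] Yu. Nesterov, "Semidefinite relaxation and nonconvex quadratic optimization," *Optimization Methods and Software*, vol. 9, 1998.

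[18] A. Nemirovski, C. Roos, and T. Terlaky, "On maximization of quadratic form over intersection of ellipsoids with common center," *Mathematical Programming*, vol. 86, 1999.

[19] P. Tseng, "Further results on approximating nonconvex quadratic optimization by semidefinite programming relaxation," *SIAM Journal on Optimization*, vol. 14, 2003.

[20] J. Briët, O. Regev, and R. Saket, "Tight hardness of the non-commutative Grothendieck problem," *Theory of Computing*, vol. 13, 2017; arXiv:1412.4413.
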